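# A SIMPLE PROOF OF RUBIN'S THEOREM ON UNIFORM CONVERGENCE OF RANDOM FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**0. Introduction and Summary.** Rubin [9] proved that averages of independent, identically distributed random functions on a compact space converge uniformly with probability one. His conditions are that the functions have an integrable bound, and that almost all of the sample space is covered by countably many sets on each of which they are equicontinuous. In this paper we show that these conditions amount to a single Lipschitz inequality with an integrable coefficient. The theorem then follows, in its full generality, from the ordinary strong law and Dini's theorem.

The earlier proofs known to us are of two kinds. The first fixes an error $\epsilon$, builds a finite cover of the parameter space and auxiliary random variables depending on $\epsilon$, and adds up the resulting errors. Rubin's proof is of this kind, as are the arguments of Le Cam [4] and Jennrich [3] and the bracketing proof in [10, Chapter 19]. The second appeals to Mourier's strong law in a separable Banach space [6], which contains the approximation argument within it.

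The proof below replaces the approximation by one weight function, chosen once. No error terms have to be balanced, no supremum has to be shown measurable, and no vector-valued integral occurs. The simplification claimed is this one of structure. In number of lines, the finite-cover argument, written with the greatest economy, is about as short.

The ingredients are classical. Lipschitz conditions with a random coefficient were used as *hypotheses* for uniform laws by Andrews [1], [2] and Newey [7], and the second half of our proof is a version of their argument. The weight is obtained by the device that turns dominated convergence into convergence with a regulator in the theory of Riesz spaces [5]. What we have not seen elsewhere is the use of this device to deduce the Lipschitz condition from Rubin's.

**1. Statement of the theorem.** Let $X_1, X_2, \dots$ be independent, each with distribution $P$ on a measurable space $X$. For an integrable function $h$, write

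$$Ph=\int h\,dP,\qquad P_nh=\frac1n\sum_{k=1}^n h(X_k).$$

We take as known Kolmogorov's strong law, that $P_nh\to Ph$ with probability one for each such $h$.

Let $T$ be a compact topological space, which need not be metrizable or Hausdorff. Let $f_t$, $t\in T$, be measurable complex-valued functions on $X$. We call $f$ *equicontinuous on* $S\subset X$ if, for every $t\in T$,

$$\sup_{x\in S}|f_s(x)-f_t(x)|\to0\qquad\text{as } s\to t.$$

THEOREM 1 (Rubin). *Suppose that $|f_t|\le g$ for all $t$, where $g$ is integrable, and that $f$ is equicontinuous on each of the measurable sets $S_1,S_2,\dots$, whose union has probability one. Then $Pf_t$ is continuous in $t$, and with probability one*

$$\sup_{t\in T}|P_nf_t-Pf_t|\to0.$$

*The weight.* After deleting a null set, we may suppose that the $S_i$ cover $X$ and that $g$ is finite. Equicontinuity survives finite unions. Replacing the $S_i$ by sufficiently long initial unions, we may therefore suppose that they increase and that $\int_{X-S_i}g\,dP\le2^{-i}$.

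Let $N(x)$ be the first $i$ for which $x\in S_i$, and put

$$G=1+Ng,\qquad d(s,t)=\sup_{x\in X}\frac{|f_s(x)-f_t(x)|}{G(x)}.$$

Then $PG=1+Pg+\sum_i\int_{X-S_i}g\,dP<\infty$, the function $d$ is a pseudometric bounded by 2, and

$$|f_t|\le G,\qquad |f_s-f_t|\le d(s,t)\,G. \tag{1}$$

The quotient defining $d$ is at most $2/i$ outside $S_i$, and on $S_i$ it tends to zero uniformly as $s\to t$. Since $i$ is arbitrary, $d(s,t)\to0$ as $s\to t$.

Thus every $d$-Lipschitz function is continuous on $T$. By (1), this applies to $Pf_t$. It also shows that open $d$-balls are open in $T$. Finitely many balls of radius $1/j$ therefore cover $T$, and their centers, for $j=1,2,\dots$, form a countable $d$-dense set $D$.

*The convergence.* With probability one, the strong law holds simultaneously for $G$ and for all $f_t$ with $t\in D$. Fix a sample sequence for which it does. Then $C=PG+\sup_nP_nG$ is finite. By (1), the functions $P_nf_t-Pf_t$ of $t$ are bounded by $C$ and are $d$-Lipschitz with constant $C$. The same is then true of

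$$R_m(t)=\sup_{n\ge m}|P_nf_t-Pf_t|$$

and of their decreasing limit. This limit vanishes on $D$, and hence everywhere.

By Dini's theorem, $R_m\to0$ uniformly. (The open sets $\{R_m<\epsilon\}$ increase to the compact space $T$, so one of them equals $T$.) This proves the theorem. ∎

**2. Applications.** Nothing in this section is needed for the proof above.

First, the reduction to (1) loses nothing. Suppose that (1) holds with a finite integrable $G$ and a pseudometric $d$ such that $d(s,t)\to0$ as $s\to t$. Then the hypotheses of Theorem 1 hold with $g=G$ and $S_i=\{G\le i\}$. Apart from a null set, Rubin's conditions are therefore equivalent to the Lipschitz condition.

Second, independence was used only to obtain the strong law for countably many fixed integrable functions. By Birkhoff's ergodic theorem, the same proof applies to every stationary ergodic sequence with marginal distribution $P$. This extension is known; see [8] for uniform ergodic theorems.

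Third, the form of the theorem most often used in statistics follows. Let $T$ be compact with metric $\rho$, let $|f_t|\le g$ with $g$ integrable, and let $f_t(x)$ be continuous in $t$ for each $x$. The functions

$$w_j(x)=\sup\{|f_s(x)-f_t(x)|:\rho(s,t)<1/j\}$$

are measurable, since $s$ and $t$ may be confined to a countable dense set. They tend to zero pointwise by uniform continuity. Egorov's theorem gives sets $S_i$ with $P(X-S_i)<1/i$ on which they tend to zero uniformly, so Theorem 1 applies.

In particular, the choice $f_t(x)=e^{it\cdot x}$ shows that the empirical characteristic function converges uniformly on bounded subsets of Euclidean space, with probability one. This is the only case of Theorem 1 used in Rubin's Theorems 2 and 3 on consistent estimates.
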